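# Optimality of the D-trace loss for sparse precision matrix recovery

Claude

*Autonomous unpublished manuscript*

## Summary

A sparse precision matrix can be estimated by adding a lasso penalty to any convex loss that is minimized at the inverse covariance matrix. We determine how well the best such loss can recover the graph. Consider Gaussian models with $p$ variables, degree at most $d$, correlations at most $c/d$ and edges of size at least $\theta$. For large $d$ and $c<1/2$, the D-trace loss needs
$$
\left\{\sqrt2+\max\left(\frac{2}{1-c},\frac{\sqrt2}{1-2c}\right)\right\}^2\frac{\log p}{\theta^2}
$$
observations. No smooth convex empirical loss that is invariant to relabelling and sign changes has a smaller constant, even if the loss and its tuning parameter are chosen after seeing the data. The Gaussian likelihood is strictly worse, by a factor of at least nine when $c=1/4$. When $c>1/2$, all these losses fail on a single well-conditioned model, with the lasso and with every other label-invariant convex penalty on the edge magnitudes. The proofs rest on dimension-free bounds for the curvature of an arbitrary loss. We also settle a question of Zhang and Zou about irrepresentability conditions.

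*Some key words*: Convex loss; D-trace loss; Graphical lasso; Graphical model selection; Irrepresentability condition; Sharp threshold.

## 1. Introduction

Let $x_1,\ldots,x_n$ be independent $N_p(0,\Sigma^*)$ vectors and put $\hat\Sigma=n^{-1}\sum_i x_ix_i^{\rm T}$. The nonzero off-diagonal entries of $\Theta^*=(\Sigma^*)^{-1}$ are the edges of the conditional independence graph. The standard estimator of a sparse $\Theta^*$ is the graphical lasso, which penalizes the Gaussian likelihood (Yuan & Lin, 2007). Zhang & Zou (2014) pointed out that any convex loss minimized at the precision matrix could be used instead. They proposed a quadratic one, the D-trace loss, which is also the Gaussian case of score matching (Hyvärinen, 2005; Lin et al., 2016). In their simulations it compared favourably with the likelihood, although the data were Gaussian. This raises two questions. Which convex loss is best, and can a suitable loss remove the irrepresentability condition on which graph recovery depends?

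The existing theory treats one loss at a time. Meinshausen (2008) gave a model on which the graphical lasso fails. Ravikumar et al. (2011), Zhang & Zou (2014) and Lin et al. (2016) proved recovery under irrepresentability conditions, and Lee et al. (2015) studied the necessity of such conditions for a given loss. In regression with the squared loss, Wainwright (2009) found sharp thresholds for the lasso, and Celentano & Montanari (2022) found limits on the estimation accuracy of convex penalties. Loh & Wainwright (2017) showed that nonconvex penalties can dispense with irrepresentability. Zwiernik (2023) studied a broad family of matrix divergences, each paired with its own parameterization of the covariance matrix. We know of no earlier result that optimizes the recovery of a precision matrix over the loss.

We carry out this optimization for models with bounded degree and small pairwise correlations. This is the mutual coherence setting of sparse approximation, where the classical sufficient bound on the correlations is $1/(2d-1)$ (Tropp, 2004). We obtain a lower bound on the sample size that holds for all losses simultaneously, and show that the D-trace loss attains it, including the constant. Once the correlations exceed about $1/(2d)$, no loss succeeds. The results allow any growth of $p$ with $\log p=o(n)$.

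## 2. Methodology

### 2·1. *The class of losses*

We write $\langle X,Y\rangle={\rm tr}(XY^{\rm T})$. The operator and Frobenius norms are $\|X\|$ and $\|X\|_{\rm F}$. The norms $\|X\|_\infty$ and $\|X\|_1$ are elementwise, and $\|X\|_{1,\rm off}$ omits the diagonal. Matrices of order $p$ are symmetric unless the context shows otherwise, and $\mathcal S(p)$ is the positive-definite cone. We study minimizers of
$$
L(\Theta,\hat\Sigma)+\lambda\|\Theta\|_{1,\rm off},\qquad \Theta\in\mathcal S(p).\tag{1}
$$
A loss $L$ is called admissible if it satisfies four conditions.

*Condition* 1. For each $\Sigma_0\in\mathcal S(p)$, the function $L(\cdot,\Sigma_0)$ is convex and twice continuously differentiable on $\mathcal S(p)$.

*Condition* 2. This function is minimized at $\Sigma_0^{-1}$ and nowhere else.

*Condition* 3. We have $L(\Theta,\Sigma_0)=\langle F(\Theta),\Sigma_0\rangle+f(\Theta)$ for a symmetric-matrix-valued function $F$ and a scalar function $f$.

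*Condition* 4. We have $L(O\Theta O^{\rm T},O\Sigma_0O^{\rm T})=L(\Theta,\Sigma_0)$ for every signed permutation matrix $O$.

The first two conditions are those of Zhang & Zou (2014). Condition 3 makes $L(\Theta,\hat\Sigma)$ an average over the observations. It is automatic if $L(\Theta,\Sigma_0)=E\{\ell(\Theta,x)\}$ for every centred distribution with covariance $\Sigma_0$, because expectations are affine under mixing. Condition 4 says that the labels and signs of the variables play no role. The loss may depend on $n$, $p$ and the model class in any way.

For $1<a\leqslant2$, the loss
$$
L_a(\Theta,\Sigma_0)=\langle\Theta^a,\Sigma_0\rangle/a-{\rm tr}(\Theta^{a-1})/(a-1)
$$
is admissible, since $t^a$ is operator convex. The D-trace loss is $L_2$. The Gaussian likelihood loss $L_1=\langle\Theta,\Sigma_0\rangle-\log\det\Theta$ completes the family. The Gaussian pseudolikelihood is also admissible, as is any positive combination of admissible losses.

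### 2·2. *Curvature of an admissible loss*

Let $\Gamma_\Theta$ be the Hessian of $L(\cdot,\Sigma_0)$ at $\Theta$ when $\Sigma_0=\Theta^{-1}$. We regard it as a self-adjoint operator on symmetric matrices.

**Theorem 1.** *Let $L$ be admissible and $p\geqslant2$.*

(a) *The gradient of $L(\cdot,\Sigma_0)$ at $\Theta$ is $\Gamma_\Theta(\Theta\Sigma_0\Theta-\Theta)$, for every symmetric $\Sigma_0$.*

(b) *Let $\Pi$ be an orthogonal projection, $s>0$, $\Theta_t=s(I-\Pi)+t\Pi$ and $\gamma(t)=\langle\Pi,\Gamma_{\Theta_t}\Pi\rangle$. Then $t\gamma(t)$ is nonincreasing and $t^2\gamma(t)$ is nondecreasing on $(0,\infty)$.*

(c) *After multiplying $L$ by a positive constant, $\Gamma_IH=H$ whenever $H$ has zero diagonal, and $\Gamma_II=\gamma_0I$ with $1/4\leqslant\gamma_0\leqslant8/7$.*

(d) *Under this normalization there is an absolute constant $C$ such that, if the eigenvalues of $\Theta$ and $\Theta'$ lie in $[1/4,4]$, then*
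$$
\|\Gamma_\Theta H\|\leqslant C\|H\|,\qquad\|\Gamma_\Theta H\|_{\rm F}\leqslant C\|H\|_{\rm F},
$$
$$
\|(\Gamma_\Theta-\Gamma_{\Theta'})H\|_{\rm F}\leqslant C\|\Theta-\Theta'\|_{\rm F}\,\|H\|.\tag{2}
$$

For $L_a$ we have $\gamma(t)\propto t^{a-3}$, so the D-trace loss and the likelihood are the two extremes in part (b). As an eigenvalue of $\Theta$ grows, every admissible loss flattens in that direction, and the D-trace loss flattens most slowly. A flatter loss lets the penalty shrink the true edges further, and the estimator compensates with false edges. Inequality (2) prevents a loss from avoiding this by changing its curvature in the other directions.

## 3. Theoretical results

### 3·1. *Notation*

Let $\mathcal C(p,d,c,\theta)$ consist of the matrices $\Theta^*\in\mathcal S(p)$ such that $\Sigma^*_{ii}=1$, $|\Sigma^*_{ij}|\leqslant c/d$ for $i\ne j$, and each row of $\Theta^*$ has at most $d$ nonzero off-diagonal entries, all of modulus at least $\theta$. Limits are taken with $d$ fixed, $p\to\infty$ and
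$$
r=(\log p/n)^{1/2}\to0.
$$
Thus $\theta=hr$ means $n=h^2\theta^{-2}\log p$. Fix any sequence $\varepsilon_p\to0$. We call $\hat\Theta$ successful if
$$
{\rm sign}(\hat\Theta)={\rm sign}(\Theta^*),\qquad\|\hat\Theta-\Theta^*\|_\infty\leqslant\varepsilon_p .
$$
The second requirement is only consistency, since $\varepsilon_p$ may decrease arbitrarily slowly. Finally, define
$$
\Psi(g)=\sqrt2+\max\left(\frac2g,\frac{\sqrt2}{2g-1}\right)\quad(g>1/2),\qquad\Psi(g)=\infty\quad(g\leqslant1/2).
$$

### 3·2. *The irrepresentability conditions*

Let $S$ be the support of $\Theta^*$. For a $p^2\times p^2$ matrix $\Gamma$, put $\iota(\Gamma)=\max_{e\notin S}\|\Gamma_{e,S}\Gamma_{S,S}^{-1}\|_1$. The irrepresentability condition is $\iota(\Sigma^*\otimes\Sigma^*)<1$ for the likelihood and $\iota(\Sigma^*\otimes I+I\otimes\Sigma^*)<1$ for the D-trace loss. Zhang & Zou (2014) found models satisfying only the second, and asked in their § 6 whether the first always implies the second. It does not.

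**Proposition 1.** *There is a model with $p=4$ for which $\iota(\Sigma^*\otimes\Sigma^*)<1<\iota(\Sigma^*\otimes I+I\otimes\Sigma^*)$.*

The two conditions therefore cannot be ordered model by model. We compare losses by their worst-case performance over $\mathcal C(p,d,c,\theta)$.

### 3·3. *The optimal sample size*

**Theorem 2.** *Let $0<c<1/2$ and $h>\Psi(1-c)$. There are constants $u$, $C$ and $d_0$ such that the following holds for every $d\geqslant d_0$. Take the D-trace loss and $\lambda=ur$. With probability tending to one, uniformly over $\mathcal C(p,d,c,hr)$, problem (1) has a unique minimizer $\hat\Theta$, with ${\rm sign}(\hat\Theta)={\rm sign}(\Theta^*)$ and $\|\hat\Theta-\Theta^*\|_\infty\leqslant Cr$.*

Our main result is the matching lower bound.

**Theorem 3.** *Let $0<c\leqslant1/2$ and $0<h<\Psi(1-c)$. Let $d$ be odd and sufficiently large, and let $p\to\infty$ through multiples of $d+1$. There are matrices $\Theta^*\in\mathcal C(p,d,c,hr)$ such that, with probability tending to one, problem (1) has no successful minimizer for any admissible $L$ and any $\lambda\geqslant0$.*

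*If only the loss $L_a$ is considered, where $1\leqslant a\leqslant2$, the same conclusion holds for all $0<h<\Psi\{(1-c)^{3-a}\}$.*

Failure occurs on one event for all $L$ and $\lambda$. The theorem therefore covers crossvalidation, and even a choice of loss and tuning parameter made with knowledge of $\Theta^*$. Table 1 evaluates the constants. The graphical lasso is suboptimal for every $0<c<1/2$, and no finite constant suffices for it when $c\geqslant1-2^{-1/2}\approx0{\cdot}293$.

Table 1. *The value of $n\theta^2/\log p$ required for graph recovery when $d$ is large*

| $c$ | 0·1 | 0·2 | 0·25 | 0·3 | 0·4 | 0·5 |
|---|---|---|---|---|---|---|
| Best admissible loss, attained by D-trace | 13·2 | 15·3 | 18 | 24·5 | 72 | ∞ |
| Graphical lasso, lower bound | 15·1 | 41·8 | 162 | ∞ | ∞ | ∞ |

### 3·4. *Other convex penalties*

Call a penalty $P$ admissible if it is a finite convex function on symmetric matrices, depends only on the moduli of the off-diagonal entries, and is unchanged by relabelling the variables. Examples are the lasso, the elastic net, the sorted $\ell_1$ norm and sums of row norms, each applied off the diagonal.

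**Theorem 4.** *Let $c>1/2$ and let $d$ be odd and sufficiently large. There is a matrix $\Theta_0\in\mathcal S(d+1)$, with condition number below three, such that $\Theta^*={\rm diag}(\Theta_0,\ldots,\Theta_0)$ lies in $\mathcal C\{p,d,c,1/(2d)\}$ and has the following property. With probability tending to one, $L(\Theta,\hat\Sigma)+P(\Theta)$ has no successful minimizer for any admissible loss $L$ and any admissible penalty $P$.*

Here the edges have fixed size, and $n$ may grow arbitrarily fast relative to $p$.

## 4. Discussion

The D-trace loss was introduced for its simplicity. Theorems 2 and 3 show that, for graph recovery under a coherence bound, it is also the best admissible loss. Theorem 4 shows that the need for an irrepresentability condition is shared by all admissible losses and penalties. Escaping it requires leaving the class, for example through a nonconvex penalty, edge-specific weights or a second thresholding stage.

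The optimality is a worst-case statement, and the constant is exact in the limit of large degree. We do not claim that no other loss attains it. Losses that violate Condition 3 or 4, such as losses that are consistent only for Gaussian data, are not covered.

## Appendix: technical proofs

For a pair $e=(i,j)$ with $i\ne j$, let $E_e$ have ones at $(i,j)$ and $(j,i)$ and zeros elsewhere. We use Bernstein's inequality, the Sudakov–Fernique inequality and concentration of Gaussian maxima in their standard forms (Boucheron et al., 2013). In particular, $\|\hat\Sigma-\Sigma^*\|_\infty\leqslant Cr$ with probability tending to one.

### *Proof of Theorem 1*

Write $\Sigma=\Theta^{-1}$. Let $F'[H]$ and $F''[H,K]$ be the derivatives of $F$ at $\Theta$, and put $T(H,K;X)=\langle F''[H,K],X\rangle$. Taking $\Sigma_0=tI$ with $t\to0$ shows that $f$ is convex. Taking $\Sigma_0=I+txx^{\rm T}$ with $t\to\infty$ shows that $F_x=x^{\rm T}Fx$ is convex. Hence $F''[H,H]\succeq0$ and
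$$
T(H,H;\Sigma)\leqslant\langle H,\Gamma_\Theta H\rangle,\qquad T(H,K;X)^2\leqslant T(H,H;I)\,T(K,K;X^2).\tag{A1}
$$
The second inequality follows from the spectral decomposition of $X$ and the Cauchy–Schwarz inequality.

(a) Condition 2 gives $f'[H]=-\langle F'[H],\Sigma\rangle$. The derivative of $L(\cdot,\Sigma_0)$ in direction $H$ is therefore $\langle F'[H],\Sigma_0-\Sigma\rangle$. Differentiating again and setting $\Sigma_0=\Sigma$ gives $\Gamma_\Theta H=\Sigma F'[H]\Sigma$, and (a) follows.

This formula also shows that $\Gamma_\Theta$ is differentiable in $\Theta$, with
$$
\partial_K\langle\Gamma_\Theta H,X\rangle=T(H,K;\Sigma X\Sigma)-\langle\Gamma_\Theta H,K\Sigma X+X\Sigma K\rangle.\tag{A2}
$$
Since $\partial_H\langle\Gamma_\Theta H,K\rangle=\partial_H\langle\Gamma_\Theta K,H\rangle$, we obtain
$$
2\langle\Gamma_\Theta K,H\Sigma H\rangle=T(H,K;\Sigma H\Sigma)-T(H,H;\Sigma K\Sigma)+\langle\Gamma_\Theta H,H\Sigma K+K\Sigma H\rangle.\tag{A3}
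$$

(b) By (A2), $t\gamma'=T(\Pi,\Pi;\Pi/t)-2\gamma$. Since $0\preceq\Pi/t\preceq\Theta_t^{-1}$, (A1) gives $-2\gamma\leqslant t\gamma'\leqslant-\gamma$.

(c) By Condition 4, $\Gamma_I$ acts as a scalar on each of three subspaces: matrices with zero diagonal, traceless diagonal matrices and multiples of $I$. Let $\gamma_0$ be the last scalar. If $\gamma_0=0$, then (b) with $\Pi=I$, together with (a), makes $L(tI,I)$ constant in $t$. This contradicts Condition 2, so $\gamma_0>0$.

At $\Theta=I$ the matrix $F''[I,I]$ is a multiple of $I$, and the multiple is at most $\gamma_0$ by (A1). Take $\|H\|_{\rm F}=1$, $G=\langle H,\Gamma_IH\rangle$ and $\tau=T(H,H;I)\in[0,G]$. Then (A1) and (A3) with $K=I$ give
$$
|2\gamma_0-2G+\tau|\leqslant(\tau\gamma_0)^{1/2}.
$$
Thus $G-(G\gamma_0)^{1/2}\leqslant2\gamma_0\leqslant2G+\gamma_0/4$. It follows that $7\gamma_0/8\leqslant G\leqslant4\gamma_0$, which proves (c).

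(d) We first show that, for $x\ne0$,
$$
F_x'[V]\leqslant0\quad\text{whenever }V\succeq0,\ Vx=0.\tag{A4}
$$
For $z>0$ let $\Sigma_z=(\Theta+zV)^{-1}$. The matrix $\Omega_t=(\Sigma_z+txx^{\rm T})^{-1}$ minimizes $L(\cdot,\Sigma_z)+tF_x$. Since $L(\cdot,\Sigma_z)$ is bounded below, $\limsup_{t\to\infty}F_x(\Omega_t)\leqslant F_x(\Theta)$. Also $\Omega_t\to\Theta+zV-Y$, where $Y=\Theta xx^{\rm T}\Theta/(x^{\rm T}\Theta x)$. Convexity of $F_x$ now gives $zF_x'[V]\leqslant F'_x[Y]$, and $z\to\infty$ proves (A4).

Put $s=1/16$. Apply the proof of (c) to the admissible loss $L(s\Theta,\Sigma_0/s)$, and use (b) with $\Pi=I$. The three scalars describing $\Gamma_{sI}$ are then bounded by an absolute constant. The projections onto the three subspaces are bounded in operator norm, so $\|F'[H]\|\leqslant C\|H\|$ at $sI$.

Let $\Theta$ have eigenvalues in $[1/8,8]$ and let $x$ be a unit vector. The tangent at $sI$ gives $F_x(\Theta)\geqslant F_x(sI)-C$. For an upper bound, set
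$$
w=(\Theta-sI)x/\{x^{\rm T}(\Theta-sI)x\}^{1/2}.
$$
Then $V=\Theta-sI-ww^{\rm T}$ satisfies $V\succeq0$ and $Vx=0$, and $\|w\|^2\leqslant8$. Hence $F_x(\Theta)\leqslant F_x(sI+ww^{\rm T})$ by (A4). Let $\Pi$ project onto $w$. Along the segment from $sI$ to $sI+ww^{\rm T}$, (A1) and (b) give
$$
{\rm tr}\,F''[\Pi,\Pi]\leqslant9\gamma(t)\leqslant9\gamma(s)\leqslant C.
$$
Taylor's formula yields $F_x(\Theta)\leqslant F_x(sI)+C$. We conclude that $\|F(\Theta)-F(sI)\|\leqslant C$.

If the eigenvalues of $\Theta$ lie in $[1/4,4]$ and $\|H\|\leqslant1/8$, then $\pm F'[H]\preceq F(\Theta\pm H)-F(\Theta)\preceq CI$. This proves the operator norm bound. That bound controls every eigenvalue of the self-adjoint operator $\Gamma_\Theta$, which gives the Frobenius bound. Finally, (A1) and (A2) give
$$
|\partial_K\langle\Gamma_\Theta H,X\rangle|\leqslant C\|H\|_{\rm F}\|K\|_{\rm F}\|X\|.
$$
Integrating from $\Theta'$ to $\Theta$ and using self-adjointness proves (2).

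### *Proof of Proposition 1*

For small $\delta>0$, let $v=(1,0,1/3-2\delta,\delta)^{\rm T}$, $w=(0,1,1/4,1/4)^{\rm T}$ and
$$
\Theta^*=vv^{\rm T}+ww^{\rm T}+\delta\,{\rm diag}(0,0,1,1).
$$
The first two columns of $\Theta^*$ are $v$ and $w$, and $S^{\rm c}=\{(1,2),(2,1)\}$. For $\Gamma=\Sigma^*\otimes\Sigma^*$ and $K=\Gamma^{-1}$, we have $K_{S^{\rm c},S^{\rm c}}=I$. Block inversion gives $\Gamma_{S^{\rm c},S}\Gamma_{S,S}^{-1}=-K_{S^{\rm c},S}$, so $\iota(\Gamma)=\|v\|_1\|w\|_1-1=1-3\delta/2$.

Now let $\Gamma X=\Sigma^*X+X\Sigma^*$ and $Y=\Gamma^{-1}E_{(1,2)}$. Choose $U$ supported on $S$ with $(\Gamma U)_S={\rm sign}(Y)_S$. Since $\langle Y,\Gamma U\rangle=2U_{12}=0$,
$$
2|Y_{12}|\,\iota(\Gamma)\geqslant2|Y_{12}|\,|(\Gamma U)_{12}|=\|Y\|_1-2|Y_{12}|.
$$
In an eigenbasis of $\Theta^*$ with eigenvalues $t_i$, the operator $\Gamma^{-1}$ multiplies entry $(i,j)$ by $t_it_j/(t_i+t_j)$. As $\delta\to0$, therefore, $Y$ converges to the solution of $\Theta^*Y+Y\Theta^*=vw^{\rm T}+wv^{\rm T}$ with range in the span of $v$ and $w$, all taken at $\delta=0$. There $v^{\rm T}w/\|v\|^2=3/40$ and $v^{\rm T}w/\|w\|^2=2/27$. Substitution shows that the solution is a positive multiple of
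$$
vw^{\rm T}+wv^{\rm T}-\tfrac3{40}vv^{\rm T}-\tfrac2{27}ww^{\rm T}.
$$
This matrix has $(1,2)$ entry $1$ and $\ell_1$ norm $4+11/135$. Hence $\liminf_{\delta\to0}\iota(\Gamma)\geqslant1+11/270$.

### *Proof of Theorem 2*

We use the primal-dual witness construction of Wainwright (2009). Constants depend only on $c$ and $h$, and $\eta$ denotes positive quantities of order $d^{-1/2}$. Put $\rho=c/(1-c)<1$. The assumption on $h$ allows us to choose $u$ with
$$
u>2,\qquad u(1-\rho)>\sqrt2,\qquad\sqrt2+u(1+\rho)<h.\tag{A5}
$$

Let $\beta$ be the coefficient vector in the regression of a variable on its neighbours. The normal equations give $\|\beta\|_\infty\leqslant c/d+c\|\beta\|_\infty$, so $\|\beta\|_\infty\leqslant\rho/d$ and $1\leqslant\Theta^*_{jj}\leqslant1+C/d$. By diagonal dominance, the absolute row sums of $\Sigma^*$ are at most $1/(1-\rho)$. Thus the eigenvalues of $\Sigma^*$ lie in $[1/C,C]$, and each row of $\Sigma^*-I$ and $\Theta^*-I$ has Euclidean norm at most $\eta$.

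Let $\Gamma X=(\Sigma^*X+X\Sigma^*)/2$, define $\hat\Gamma$ in the same way from $\hat\Sigma$, and put $W=\hat\Gamma\Theta^*-I$. If $X$ is supported on $S$, the entries of $\Gamma X-X$ are bounded by $c\|X\|_\infty$ on $S$ and by $c(1+1/d)\|X\|_\infty$ elsewhere. So $\Gamma_{S,S}^{-1}$ has norm at most $1+\rho$ with respect to $\|\cdot\|_\infty$. Let $Z$ be the off-diagonal part of ${\rm sign}(\Theta^*)$ and let $U=\Gamma_{S,S}^{-1}Z$. Then
$$
\|U\|_\infty\leqslant1+\rho,\qquad|(\Gamma U)_e|\leqslant\rho(1+1/d)\quad(e\notin S).
$$
The absolute row sums of $\Gamma U$ are at most $Cd$. Hence $J=\{e\notin S:|(\Gamma U)_e|>1/d\}$ has at most $Cd^2p$ elements.

Put $\xi=\Gamma_{S,S}^{-1}W_S$ and $\zeta=W-\Gamma\xi$. We have $\|\Gamma E_e-E_e\|_{\rm F}\leqslant\eta$, and $\Gamma_{S,S}^{-1}$ is bounded in Frobenius norm. Therefore $\xi_e$ for an edge $e$, and $\zeta_e$ for $e\notin S$, have the form $\langle H,W\rangle/2$ with $\|H-E_e\|_{\rm F}\leqslant\eta$. This is the centred average of $x_i^{\rm T}H\Theta^*x_i/2$. Since $\|H\Theta^*-E_e\|_{\rm F}\leqslant\eta$, the summands have variance at most $1+\eta$ and bounded subexponential norm. By Bernstein's inequality and $r\to0$, the largest modulus among $O(p^k)$ such averages is at most $\{(2k)^{1/2}+\eta\}r$ with probability tending to one, for $k=1,2$.

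On matrices supported on $S$, the operator $\hat\Gamma-\Gamma$ has norm $O_{\rm P}(dr)=o_{\rm P}(1)$ with respect to $\|\cdot\|_\infty$. With probability tending to one we can therefore define $\Delta=-\hat\Gamma_{S,S}^{-1}(W_S+\lambda Z)$, and elementwise
$$
\Delta=-\xi-\lambda U+o_{\rm P}(r),\qquad\hat\Gamma(\Theta^*+\Delta)-I=\zeta-\lambda\Gamma U+o_{\rm P}(r).
$$
For large $d$, (A5) now gives the following with probability tending to one. On edges, $|\Delta_e|\leqslant\{\sqrt2+u(1+\rho)+\eta\}r<hr$. On $J$, the gradient has modulus at most $(\sqrt2+u\rho+\eta)r<\lambda$. On the other non-edges its modulus is at most $(2+\eta)r<\lambda$. Also $\|\Delta\|_\infty\leqslant Cr$, so $\|\Delta\|\to0$.

Thus $\Theta^*+\Delta$ is positive definite, has the correct signs and satisfies the optimality conditions. The strict inequalities force every minimizer to be supported on $S$. Since $\hat\Gamma_{S,S}$ is nonsingular, the minimizer is unique.

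### *Proofs of Theorems 3 and 4*

Both proofs use the same model. We describe it and state three lemmas, whose proofs come last. Every loss is normalized as in Theorem 1(c), which only rescales the penalty. Constants $C$ are absolute, constants $C_m$ depend only on $m$, and $\eta$ denotes positive quantities of order $m^{-1/2}$.

Let $m=d+1$ and $p=Nm$, and divide the variables into $N$ blocks of size $m$. Let $Q$ be the orthogonal projection onto vectors that are constant on each block. Let $M$ be the adjacency matrix of the matching $\{1,2\},\{3,4\},\ldots$, and put $A=mQ-I-M$. Thus $A$ joins all pairs within a block except the matched ones. For $0<\rho\leqslant3/2$ and $\beta=1-2\rho/m$,
$$
(I+\rho A/m)^{-1}=I+\frac{\rho}{m\beta}(I+M)-\frac{\rho}{\beta(\beta+\rho)}Q.
$$
Let $\alpha=1+O(1/m)$ be the diagonal entry of this matrix, and define $\bar\Theta=\alpha(I+\rho A/m)$. Its inverse $\bar\Sigma$ has unit diagonal, and
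$$
\|\bar\Theta-I-\rho Q\|\leqslant C/m,\qquad d\max_{i\ne j}|\bar\Sigma_{ij}|=\frac{\rho\max(1,\rho)}{1+\rho}+O(1/m).\tag{A6}
$$
From now on $\Gamma=\Gamma_{\bar\Theta}$, and $S$ is the support of $I+A$. The subscript $M$ denotes restriction to the matched pairs, and $X_{[st]}$ is the $(s,t)$ block of $X$.

**Lemma A1.** *For $m$ larger than an absolute constant and $N\geqslant2$, every admissible loss has the following properties.*

(a) *The eigenvalues of $\Gamma$ lie in $[1/C_m,C]$.*

(b) *The matrix $U=\Gamma_{S,S}^{-1}A$ satisfies $\Gamma U=A-bM$, where $\rho-\eta\leqslant b\leqslant C$. For $L_a$ we have $1+b\geqslant(1+\rho)^{3-a}-\eta$.*

(c) *For $e\notin S$, $|(\Gamma E_e)_e-1|\leqslant\eta$.*

If $\Theta$ is block diagonal, $\Gamma_\Theta$ commutes with sign changes of whole blocks. It therefore preserves the block-diagonal matrices and, for each $s<t$, the matrices supported on blocks $(s,t)$ and $(t,s)$. The operator $\Gamma$ also commutes with permutations of blocks. It thus acts in the same way on each off-diagonal pair of blocks, while
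$$
(\Gamma X)_{[ss]}=G_1X_{[ss]}+G_2\Big(N^{-1}\sum_tX_{[tt]}\Big).\tag{A7}
$$
Here $G_1$ and $G_1+G_2$ have eigenvalues in $[1/C_m,C]$. The form (A7) and these bounds are inherited by $\Gamma_{S,S}$ and by the Schur complement
$$
\tilde\Gamma=\Gamma_{M,M}-\Gamma_{M,S}\Gamma_{S,S}^{-1}\Gamma_{S,M}.
$$
Inverses also have the form (A7). Hence all these operators and their inverses have norm at most $C_m$ with respect to $\|\cdot\|_\infty$ and, by duality, with respect to $\|\cdot\|_1$.

**Lemma A2.** *If $\Theta$ is block diagonal and $\|\Theta-\bar\Theta\|_\infty\leqslant\varepsilon\leqslant1/(4m)$, then $\Gamma_\Theta-\Gamma$ has norm at most $C_m\varepsilon$ with respect to both $\|\cdot\|_\infty$ and $\|\cdot\|_1$.*

**Lemma A3.** *Let $\Theta^*$ be block diagonal with $\|\Theta^*-\bar\Theta\|_\infty\to0$, and put $\Xi=\bar\Theta(\hat\Sigma-\Sigma^*)\bar\Theta$. Let $\mathcal I$ be a nonrandom set of $p^{1-o(1)}$ blocks. With probability tending to one,*
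$$
\max_{s<t}\langle B,\Xi_{[st]}\rangle\geqslant(2-\eta)r\|B\|_{\rm F},\qquad\max_{s\in\mathcal I}\langle H,\Xi_{[ss]}\rangle\geqslant(2-\eta)r\|H\|_{\rm F}
$$
*for all $m\times m$ matrices $B$ and all symmetric $m\times m$ matrices $H$.*

In both proofs below, the factors implicit in $o_{\rm P}$ and $O_{\rm P}$ are bounded by random variables that do not depend on the loss, the penalty or the minimizer.

*Proof of Theorem* 3. Put $b_0=\rho$ for the general assertion and $b_0=(1+\rho)^{3-a}-1$ for $L_a$. Choose $\rho<c/(1-c)$ and $h'$ such that
$$
h<h'<\Psi\{1/(1+b_0)\}.\tag{A8}
$$
Let $e_s$ be the first matched pair of block $s$. Call $\lceil N/\log p\rceil$ of the blocks marked. Add $h'rE_{e_s}$ to $\bar\Theta$ for each marked block, and rescale the variables to unit variance. The scale factors are $1+O(r)$, so the new edges have size $\{h'+o(1)\}r$. By (A6), the resulting $\Theta^*$ lies in $\mathcal C(p,d,c,hr)$ for large $m$ and $p$.

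Suppose that $\hat\Theta$ is a successful minimizer. It is then block diagonal. With $\Delta=\hat\Theta-\Theta^*$, put
$$
D=\hat\Theta\hat\Sigma\hat\Theta-\hat\Theta=\Delta+\Delta\Sigma^*\Delta+\hat\Theta(\hat\Sigma-\Sigma^*)\hat\Theta.\tag{A9}
$$
By Theorem 1(a), $\Gamma_{\hat\Theta}D=-\lambda Z$, where $\|Z\|_\infty\leqslant1$, $Z_S=A$, and $Z_{e_s}=1$ on marked blocks. Lemma A2 and the bound on $\Gamma^{-1}$ give $\|D\|_\infty\leqslant C_m\lambda$. By (A9), $D=\Delta+\Xi+o(\|\Delta\|_\infty)+o_{\rm P}(r)$ elementwise. Thus $\|\Delta\|_\infty=O_{\rm P}(\lambda+r)$ and
$$
\|\Gamma(\Delta+\Xi)+\lambda Z\|_\infty=o_{\rm P}(\lambda+r).\tag{A10}
$$

First let $e$ join the first variables of blocks $s<t$. Then $(\Gamma\Delta)_e=0$ and $(\Gamma\Xi)_e=\langle B,\Xi_{[st]}\rangle$, where $B=(\Gamma E_e)_{[st]}$ does not depend on $s$ and $t$. Lemma A1(c) gives $\|B\|_{\rm F}\geqslant1-\eta$. By Lemma A3 and (A10),
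$$
\lambda\geqslant(2-\eta)r.\tag{A11}
$$
In particular, the error in (A10) is $o_{\rm P}(\lambda)$.

Next eliminate the coordinates in $S$ from the block-diagonal part of (A10). Lemma A1(b) gives
$$
\|\tilde\Gamma(\Delta+\Xi)_M+\lambda(bM+Z_M)\|_\infty=o_{\rm P}(\lambda).
$$
The matrix $\Delta_M$ vanishes except at the pairs $e_s$ of marked blocks, so its average over blocks is $o_{\rm P}(\lambda)$. By independence, the average of the $\Xi_{[ss]}$ is $O_{\rm P}\{(nN)^{-1/2}\}$. The averaged term in the representation (A7) of $\tilde\Gamma$ is therefore negligible. Uniformly in $s$,
$$
k\Delta_{e_s}+W_s+\lambda(b+Z_{e_s})=o_{\rm P}(\lambda),\qquad W_s=\langle H,\Xi_{[ss]}\rangle/2.\tag{A12}
$$
Here $H$ is symmetric, does not depend on $s$, and has $H_{12}=k$. The number $k$ is a diagonal entry of the operator $G_1$ belonging to $\tilde\Gamma$, and it differs from the corresponding entry of $\tilde\Gamma$ by $O(1/N)$. Since $\tilde\Gamma\preceq\Gamma_{M,M}$, Lemma A1 gives $1/C_m\leqslant k\leqslant1+\eta$.

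As $\|H\|_{\rm F}\geqslant\sqrt2k$, Lemma A3 provides both an unmarked and a marked block with $W_s\geqslant(\sqrt2-\eta)kr$. In the unmarked block, $\Delta_{e_s}=0$ and $Z_{e_s}\geqslant-1$. In the marked block, $\Delta_{e_s}>-\{h'+o(1)\}r$ and $Z_{e_s}=1$. Put $v=\lambda/(kr)$. From (A11), (A12) and $b\geqslant b_0-\eta$ we obtain
$$
v\geqslant2-\eta,\qquad v(1-b_0+\eta)\geqslant\sqrt2-\eta,\qquad h'\geqslant\sqrt2-\eta+v(1+b_0-\eta).
$$

The last inequality bounds $v$. If the system had solutions for arbitrarily small $\eta$, it would therefore have one for $\eta=0$. That would require $b_0<1$ and
$$
h'\geqslant\sqrt2+(1+b_0)\max\{2,\sqrt2/(1-b_0)\}=\Psi\{1/(1+b_0)\},
$$
contrary to (A8). So for large $m$ there is no successful minimizer, on an event whose probability tends to one. ∎

*Proof of Theorem* 4. Choose $1<\rho\leqslant3/2$ with $\rho^2/(1+\rho)<c$, and take $\Theta^*=\bar\Theta$. For large $m$, (A6) gives membership of the stated class and the bound on the condition number. Lemma A1 gives $b\geqslant(1+\rho)/2>1$.

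A successful minimizer is block diagonal and satisfies $\Gamma_{\hat\Theta}D=-Z$, where $D$ is as in (A9) and $Z\in\partial P(\hat\Theta)$. The diagonal of $Z$ is zero. Replace $D$, $Z$, $\Xi$ and $\hat\Sigma-\Sigma^*$ by their block-diagonal parts. The equation and (A9) remain valid, and $\|\hat\Sigma-\Sigma^*\|_1=O_{\rm P}(pn^{-1/2})$. Arguing as before, now in the $\ell_1$ norm,
$$
\|D\|_1\leqslant C_m\|Z\|_1,\qquad\|D-\Delta-\Xi\|_1=o_{\rm P}(\|Z\|_1+pn^{-1/2}).
$$
The central limit theorem within blocks and Chebyshev's inequality across blocks give $\|\Xi_M\|_1\geqslant pn^{-1/2}/C$ with probability tending to one. Since $\Delta_M=0$, it follows that $\|Z\|_1\geqslant pn^{-1/2}/C_m$. Hence
$$
\|\Delta+\Xi+\Gamma^{-1}Z\|_1=o_{\rm P}(\|Z\|_1).
$$
We have $\langle M,\Delta\rangle=0$ and $\langle M,\Xi\rangle=O_{\rm P}\{(p/n)^{1/2}\}$, so $\langle\Gamma^{-1}M,Z\rangle=o_{\rm P}(\|Z\|_1)$.

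By symmetry, $\Gamma^{-1}M$ is a combination of $I$, $M$ and $A$; see the proof of Lemma A1. Its coefficient on $M$ is $\langle M,\Gamma^{-1}M\rangle/p\geqslant1/C$. Its coefficient on $A$ is $b/(m-2)$ times that, because $\langle\Gamma^{-1}M,A-bM\rangle=\langle M,U\rangle=0$. Therefore
$$
\langle M,Z\rangle+\frac b{m-2}\langle A,Z\rangle=o_{\rm P}(\|Z\|_1).\tag{A13}
$$

Form $\Theta'$ from $\hat\Theta$ by permuting variables within blocks and then giving each off-diagonal entry the sign of the corresponding entry of $Z$, with either sign when that entry is zero. Since $P(\Theta')=P(\hat\Theta)$, the subgradient inequality gives $\langle Z,\Theta'\rangle\leqslant\langle Z,\hat\Theta\rangle$. The identity permutation shows that $Z\geqslant0$ on the edges. Averaging over all permutations, with $t=\alpha\rho/m$, gives
$$
(t-\varepsilon_p)\frac{m-2}{m-1}\|Z\|_1\leqslant(t+\varepsilon_p)\langle A,Z\rangle.
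$$
Thus $0<\|Z\|_1\leqslant2\langle A,Z\rangle$, and
$$
|\langle M,Z\rangle|\leqslant\|Z\|_1-\langle A,Z\rangle\leqslant\{1/(m-2)+o(1)\}\langle A,Z\rangle.
$$
With (A13) this gives $b-1\leqslant o_{\rm P}(1)$, a contradiction. ∎

### *Proof of Lemma A1*

Consider the group generated by permutations of blocks, sign changes of whole blocks, and permutations within a block that preserve the matching. Its fixed matrices form the space $\mathcal V={\rm span}(I,M,A)$. By Condition 4, $\Gamma_\Theta$ preserves $\mathcal V$ whenever $\Theta\in\mathcal V$. The coefficient of $X\in\mathcal V$ on $Y\in\{I,M,A\}$ is $\langle X,Y\rangle/(p\|Y\|)$. So (2) gives
$$
\|(\Gamma-\Gamma_\Theta)X\|_\infty\leqslant C\|X\|_{\rm F}\|\bar\Theta-\Theta\|_{\rm F}/p\qquad(X\in\mathcal V)\tag{A14}
$$
for $\Theta=I$ and for $\Theta=I+\rho Q$. By (A6), $\|\bar\Theta-\Theta\|_{\rm F}$ is at most $C(p/m)^{1/2}$ in the first case and $Cp^{1/2}/m$ in the second.

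The matrix $\Gamma_{I+\rho Q}Q$ is also invariant under all permutations within blocks, so it equals $gQ+g'(I-Q)$ for some $g$ and $g'$. Since $\langle Q,\Gamma_IQ\rangle=N(m-1+\gamma_0)/m$, Theorem 1(b) yields
$$
(1+\rho)^{-2}-C/m\leqslant g\leqslant(1+\rho)^{-1}+C/m.
$$
For $L_a$ we have $g=(1+\rho)^{a-3}$. Moreover, $gN+g'(p-N)=\langle\Gamma_{I+\rho Q}I,Q\rangle=O(N)$ by the operator norm bound in Theorem 1(d). Hence $g'=O(1/m)$.

Apply (A14) with $\Theta=I$ to $X=I$ and $X=M$, and with $\Theta=I+\rho Q$ to $X=mQ$. Up to elementwise errors of size $\eta$,
$$
\Gamma I\approx\gamma_0I,\qquad\Gamma M\approx M,\qquad\Gamma A\approx gA+(g-1)M+\kappa I,\tag{A15}
$$
where $|\kappa|\leqslant C$.

(a) The system (A15) is triangular, with diagonal bounded away from zero. For large $m$ there is therefore $K\in\mathcal V$ with $\Gamma K=I$ and $\|K\|_\infty\leqslant C$, so $\|K\|\leqslant Cm$. At $\bar\Theta$, the matrix $F''[K,K]$ lies in $\mathcal V$ and is positive semidefinite. Its trace is at most $C\langle K,\Gamma K\rangle\leqslant Cp$, so its operator norm is at most $Cm$.

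Let $\|H\|_{\rm F}=1$ and $G=\langle H,\Gamma H\rangle$. Theorem 1(d) gives $G\leqslant C$ and $\|\Gamma H\|_{\rm F}^2\leqslant CG$. The left-hand side of (A3) is $2\,{\rm tr}(H\bar\Sigma H)\geqslant1/2$. By (A1), its right-hand side is at most $CmG^{1/2}$. Hence $G\geqslant1/(Cm^2)$.

(b) By (a), $U$ is uniquely defined. It is therefore invariant under the group, and so is a combination of $A$ and $I$. By (A15), its coefficients are $1/g+O(m^{-1/2})$ and $O(1)$ respectively. It follows that $b=1/g-1+O(m^{-1/2})$.

(c) Choose a perfect matching of the $p$ variables made up of pairs equivalent to $e$ under the group. If $e$ is a matched pair, use $M$. Otherwise join the second half of each block to the first half of the next, cyclically. Let $H$ be its adjacency matrix with independent random signs on the pairs. Then $\|H\|=1$, $\|H\|_{\rm F}^2=p$ and $E\langle H,\Gamma H\rangle=p(\Gamma E_e)_e$. By (2) and $\Gamma_IH=H$, we have $|\langle H,\Gamma H\rangle-p|\leqslant Cpm^{-1/2}$, which proves the claim. ∎

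### *Proof of Lemma A2*

Put $R=\Gamma_\Theta-\Gamma$. By (2),
$$
\|RX\|_{\rm F}\leqslant C_m\varepsilon N^{1/2}\|X\|.\tag{A16}
$$
Let $\pi$ be a permutation of blocks that moves at most four of them. Then $\|\pi^{-1}\Theta-\Theta\|_{\rm F}\leqslant C_m\varepsilon$, so Condition 4 and (2) give
$$
|\langle\pi H,R\pi X\rangle-\langle H,RX\rangle|\leqslant C_m\varepsilon\|H\|_{\rm F}\|X\|.\tag{A17}
$$

Suppose first that $H$ and $X$ have entries bounded by one and involve only the variables of two given blocks. Choose permutations $\pi_j$ of the above type that carry these blocks to $\lfloor N/2\rfloor$ disjoint pairs of blocks. With independent random signs $\sigma_j$, (A16) yields
$$
\Big|\sum_j\langle\pi_jH,R\pi_jX\rangle\Big|=\Big|E\Big\langle\sum_j\sigma_j\pi_jH,\;R\sum_j\sigma_j\pi_jX\Big\rangle\Big|\leqslant C_m\varepsilon N.
$$
By (A17), each summand is within $C_m\varepsilon$ of $\langle H,RX\rangle$. Hence
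$$
|\langle H,RX\rangle|\leqslant C_m\varepsilon.\tag{A18}
$$
This bounds the action of $R$ on each off-diagonal pair of blocks.

Now let $X$ be block diagonal with $\|X\|_\infty\leqslant1$. By (A16), some block $t$ satisfies $\|(RX)_{[tt]}\|_{\rm F}\leqslant C_m\varepsilon$. Let $H$ be supported on diagonal block $s$, with entries bounded by one, and let $\pi$ exchange $s$ and $t$. By (A17), $\langle H,RX\rangle$ is within $C_m\varepsilon$ of
$$
\langle\pi H,RX\rangle+\langle\pi H,R(\pi X-X)\rangle.
$$
The first term has modulus at most $C_m\varepsilon$ by the choice of $t$. So does the second, by (A18), because $\pi X-X$ involves only blocks $s$ and $t$. This proves the bound for $\|\cdot\|_\infty$. Since $R$ is self-adjoint, the bound for $\|\cdot\|_1$ follows by duality. ∎

### *Proof of Lemma A3*

Write $x_i=(\Sigma^*)^{1/2}z_i$ with $z_i$ standard normal. Replacing $\Sigma^*$ by $\bar\Sigma$ changes $\Xi$ by $o_{\rm P}(r)$ elementwise, so we may assume $\Theta^*=\bar\Theta$. Let $\Theta_0$ be one block of $\bar\Theta$. Its smallest eigenvalue $\omega$ is at least $1-C/m$. Since $\|\Xi\|_\infty=O_{\rm P}(r)$, a finite net of the unit sphere reduces the lemma to proving the lower bound $\{2\omega-o_{\rm P}(1)\}r$ for fixed $B$ and $H$ of unit Frobenius norm.

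The variables $\langle H,\Xi_{[ss]}\rangle$ are independent. Each is a centred average of $n$ copies of a fixed Gaussian quadratic form with variance $\sigma^2=2\,{\rm tr}\{(H\Theta_0)^2\}\geqslant2\omega^2$. Since $\log p\to\infty$ and $\log p=o(n)$, the moderate deviation principle (Dembo & Zeitouni, 1998, Theorem 3.7.1) gives
$$
{\rm pr}(\langle H,\Xi_{[ss]}\rangle>y\sigma r)=p^{-y^2/2+o(1)}\qquad(y>0).
$$
For every $y<\sqrt2$, some block in $\mathcal I$ therefore exceeds this level with probability tending to one.

For the off-diagonal blocks, condition on the variables in blocks $s\leqslant N/2$. The variables $n^{1/2}\langle B,\Xi_{[st]}\rangle$ with $s\leqslant N/2<t$ are then centred and jointly Gaussian, and independent for different $t$. Their covariances are fixed linear functions of single blocks of $\hat\Sigma$. Up to a uniform error $O_{\rm P}(r)$, they are uncorrelated with common variance $\sigma^2={\rm tr}(B^{\rm T}\Theta_0B\Theta_0)\geqslant\omega^2$. There are $p^{2-o(1)}$ of them. Sudakov–Fernique comparison with independent variables, followed by Gaussian concentration, shows that their maximum is at least $\{2\sigma-o_{\rm P}(1)\}(\log p)^{1/2}$. ∎
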